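# Tight Bounds for Learning Best Responses from a Randomizing Opponent with a Linear Frequency Bias

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION

An opponent who predicts our next action from the frequencies of our past actions can be steered, but only slowly. After $t$ rounds, one more play changes each frequency by at most $1/t$. If the opponent also randomizes, small changes of belief are hard to see in their actions. This paper determines what these two effects cost a player who is trying to learn the game.

Feldman, Kalai and Tennenholtz [8] introduced repeated symmetric games in which a player sees actions but no payoffs. Blum and Dutz [4] showed how to beat several deterministic biased opponents in this setting. A central step is to learn a table of best responses, which takes them $n+1$ rounds against a myopic opponent and $O(3^n)$ rounds against Follow-the-Leader.

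Sriraman and Agrawal [12] introduced the *randomizing opponent*, who samples a prediction from a biased belief and best responds to it. They give a stopping rule for learning one best response, assuming that the belief can repeatedly be made *peaked* at one action and flat elsewhere. Their analysis takes distinct actions to have distinct best responses, and they suggest that more general beliefs could do better.

We find the optimal number of rounds for learning the whole table, over all strategies, when the belief is linear in our frequencies:

$$f(x,S_t)=\frac{1-\theta}{n}+\theta\cdot\mathrm{freq}_t(x),\qquad -\frac1{n-1}\le\theta\le1,\quad\theta\ne0.$$

The endpoints are the two full-history biases in [12]: frequency matching at $\theta=1$ and the gambler's fallacy at $\theta=-1/(n-1)$. We work in win–draw–lose games where each action beats something and is beaten by something. Suppose that at most $k$ actions share a best response, and put

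$$T_0=\frac{n\,k^2\log^3(en/k)}{\theta^2}.$$

We prove the following for all sufficiently large $n$, with absolute constants.

1. Every strategy, adaptive or not, needs $\Omega(T_0)$ rounds in the worst case. This holds even if it only has to name winning replies to 99% of the actions with probability $2/3$.
2. A fixed sequence of $O(T_0)$ plays recovers the entire table with probability at least $1-1/n$.
3. If the opponent remembers only the last $W$ rounds, then $\Omega(T_0^{1/3}\min\{W,T_0\}^{2/3})$ rounds are needed. This is tight whenever $W\ge 8nk^2/\theta^2$.

With full memory, the extreme cases are as follows.

| **Bias** | **Distinct best responses** ($k=1$) | **No restriction** ($k=n$) |
|---|---|---|
| Frequency matching | $\Theta(n\log^3 n)$ | $\Theta(n^3)$ |
| Gambler's fallacy | $\Theta(n^3\log^3 n)$ | $\Theta(n^5)$ |

For the gambler's fallacy with $k=1$, any method that uses only peaked beliefs needs $\Omega(n^4\log n)$ observations (Remark 3.5). The approach of [12] can therefore be improved by a factor of at least order $n/\log^2 n$, and our bound leaves only a constant factor to gain.

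**Example 1.1.** *Here is a heuristic for the cube. Take $\theta=k=1$. Make $d$ passes through the actions, each in a new order, repeating every action $B$ times in a row. When one action is a block ahead of another, the probabilities of their responses differ by a factor of about $1+1/d$. Each response appears about $B$ times per pass, so a pass reveals one bit about it once $B\approx d^2$. Identifying an action takes $\log n$ bits. Hence $d\approx\log n$, and the total is $ndB\approx n\log^3 n$.*

Slowly moving averages also underlie the exponential lower bounds of Brown, Schneider and Vodrahalli [5] and of Ananthakrishnan, Dagan and Yang [1]. Those concern Stackelberg strategies against mean-based learners, who respond to the whole belief rather than to a sample from it. Work on learning from quantal responses [3, 13] uses random responses, but to strategies that the leader chooses freely. We know of no earlier bounds on the number of rounds needed to learn the table from the randomizing opponent.

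Our proofs draw on several existing ideas. Bounding mutual information by the loss of a reference predictor follows Yang and Barron [14], and priors over switching sequences appear in Herbster and Warmuth [9]. The exponent $1/3$ is familiar from online prediction of monotone and bounded-variation sequences [2, 11]. We need a version that allows feedback and vanishing probabilities and loses no logarithm: for $k=1$, one lost logarithm would reduce the lower bound to $\Omega(n)$. The upper bound treats the opponent's counts as the accumulator of a turbo-like code, and Lemma 4.2 adapts the random-interleaver argument for such codes [7, 10].

## 2 PROBLEM SETUP

### 2.1 Games and Opponents

1. The actions are $A=\{1,\dots,n\}$. The game is a skew-symmetric matrix $M$ with entries in $\{-1,0,1\}$, and $y$ *beats* $x$ if $M_{yx}=1$.
2. The game is *permissible* [4]: every action beats some action and is beaten by some action.
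3. The opponent has a fixed *response table* $\beta:A\to A$, where $\beta(x)$ beats $x$. Its *multiplicity* is $\max_y|\beta^{-1}(y)|$.
4. Our first $t$ plays form the history $S_t$. In round $t+1$, the opponent draws $x$ from $f(\cdot,S_t)$ with fresh randomness and plays $O_{t+1}=\beta(x)$.
5. The belief is uniform at $t=0$. Afterwards it is the linear belief above, where $\mathrm{freq}_t(x)$ is the fraction of $S_t$ equal to $x$.

### 2.2 Learning Objective

The player knows $n$, $\theta$ and a bound $k\in\{1,\dots,n\}$ on the multiplicity. It observes only the opponent's actions, and after $T$ rounds it outputs a table $\hat\beta$. We call $\hat\beta$ *useful* if $\hat\beta(x)$ beats $x$ for at least $0.99n$ actions $x$. The lower bounds apply to useful tables, while the upper bounds give $\hat\beta=\beta$.

Logarithms are natural, and all implied constants are absolute. We write $L=\log(en/k)\ge1$, so that $T_0=nk^2L^3/\theta^2$.

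## 3 OPPONENT REVEALS THE TABLE SLOWLY

**Theorem 3.1** (Lower Bound)**.** *There is a constant $C$ with the following property. For $n\ge6$ and any randomized adaptive strategy that plays $T$ rounds, there is a permissible game with a response table of multiplicity at most $k$ such that*

$$\mathbb P(\hat\beta\text{ is useful})\le C\left(\Big(\frac{T}{T_0}\Big)^{1/3}+\frac1n\right).$$

By Markov's inequality, the resulting $\Omega(T_0)$ bound also applies to the worst-case expected duration of a strategy that chooses when to stop.

### 3.1 The Hard Games

Set $k'=\min\{k,\lfloor n/6\rfloor\}$, $m=\lfloor n/(3k')\rfloor$ and $N=k'm$. Then $k'\ge k/12$, and

$$2\le m\le\frac{4n}{k},\qquad \frac{2n}9\le N\le\frac n3,\qquad L\le5\log m.\tag{1}$$

The last inequality follows from $en/k\le 9em/2\le m^5$.

Call the first $m$ actions *targets* and the last $N$ actions *sources*. Let $\mathcal H$ be the set of maps $h$ from sources to targets under which every target has exactly $k'$ preimages. Each $h\in\mathcal H$ defines a game:

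- A source $x$ is beaten by $\beta(x)=h(x)$.
- An action $j\le n-N$ is beaten by $\beta(j)=j+m$.
- Action $n-N$ is also beaten by every action $j>n-N+m$.
- All other pairs draw.

These rules are consistent. Only the first lets a smaller action beat a larger one, and no source beats a target because $2m\le n-N$. The game is permissible, and $\beta$ has multiplicity $k'\le k$. The only action that beats a source $x$ is $h(x)$.

From now on, $h$ is uniform on $\mathcal H$. By averaging over the player's coins, it suffices to consider deterministic strategies.

**Lemma 3.2** (Information Needed)**.** *Let $I$ be the mutual information between $h$ and the player's observations. Then*

$$\mathbb P(\hat\beta\text{ is useful})\le \frac{135\,(I+\log2)}{nL}.$$

*Proof.* Split the sources into $k'$ groups of size $m$ and map each group bijectively to the targets. This shows that $|\mathcal H|\ge(m!)^{k'}\ge m^{N/2}$.

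A useful table disagrees with $h$ on at most $n/100\le0.045N$ sources. The binary entropy of $0.045$ is below $0.19$. So a fixed table is useful for at most $e^{0.19N}m^{0.045N}\le m^{N/3}$ maps $h$, and a table independent of $h$ is useful with probability at most $m^{-N/6}$. Data processing, applied to the indicator of usefulness, gives Fano's inequality in the form

$$I\ge\mathbb P(\hat\beta\text{ is useful})\cdot\frac N6\log m-\log2.$$

By (1), $\frac N6\log m\ge nL/135$. □

### 3.2 Information in a Slowly Moving Distribution

The next lemma assumes nothing about the form of the bias. It bounds the information in a sequence of samples by the distance that the square roots of their probabilities travel.

**Lemma 3.3** (Information Supplied)**.** *Let $h$ be a finitely valued random variable, and let $O_1,\dots,O_\tau$ be random elements of $A$. Write $p_i$ for the law of $O_i$ given $h,O_1,\dots,O_{i-1}$. Fix a set $Y\subseteq A$ of size $m\ge1$ and constants $a\ge0$ and $V>0$. Put $p_0(y)=a$ for $y\in Y$. Suppose that:*

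1. *For $y\notin Y$, the number $p_i(y)$ is determined by $O_1,\dots,O_{i-1}$.*
2. *With probability one, $\sum_{y\in Y}\sum_{i=1}^\tau\big|\sqrt{p_i(y)}-\sqrt{p_{i-1}(y)}\big|\le V$.*

*Then $I(h;O_1,\dots,O_\tau)\le300\,(m\tau V^2)^{1/3}$.*

*Proof.* Let $\eta=(V/(m\tau))^{2/3}$ and $w_{i,y}=\sqrt{p_i(y)/\eta}$. To each $y\in Y$ we attach an auxiliary *tracker* $Z_{i,y}$, which starts at $Z_{0,y}=\sqrt{a/\eta}$. We compare two laws for the trackers and observations together.

*The true law $P_h$.* At step $i$, do the following independently for each $y\in Y$. Let $g$ be $w_{i,y}-Z_{i-1,y}$, rounded toward zero to an integer. With probability

$$r=\min\{1,\eta g^4\}$$

the tracker jumps by $g$, and otherwise it stays in place. Then draw $O_i$ from $p_i$. The trackers do not change the law of the observations given $h$.

A tracker moves toward $w_{i,y}$ without passing it. Thus $Z_{i,y}\ge0$ and

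$$|w_{i,y}-Z_{i,y}|\le|w_{i-1,y}-Z_{i-1,y}|+|w_{i,y}-w_{i-1,y}|-|Z_{i,y}-Z_{i-1,y}|.$$

Summing over $i$ and $y$ and taking expectations gives

$$\mathbb E\sum_{i,y}r|g|=\mathbb E\sum_{i,y}|Z_{i,y}-Z_{i-1,y}|\le \frac V{\sqrt\eta}.\tag{2}$$

*The reference law $Q$.* At step $i$, each tracker independently stays in place with probability $1/(1+2\eta)$. It jumps by each integer $j\ne0$ with probability $\eta2^{-|j|}/(1+2\eta)$. Then $O_i$ is drawn with probabilities proportional to

$$q_i(y)=\begin{cases}\eta\,(|Z_{i,y}|+1)^2&y\in Y,\\ p_i(y)&y\notin Y.\end{cases}$$

By the first assumption, $Q$ does not depend on $h$. Hence

$$I(h;O_1,\dots,O_\tau)\le\mathbb E_h\,\mathrm{KL}(P_h\,\|\,Q).$$

We expand the divergence by the chain rule.

*Cost of a tracker step.* If $g=0$, the cost is $\log(1+2\eta)\le2\eta$. Otherwise it is

$$\log(1+2\eta)+r\log\frac{r2^{|g|}}{\eta}+(1-r)\log(1-r)\le2\eta+r\log\big(g^42^{|g|}\big)\le2\eta+3r|g|.$$

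*Cost of an observation.* Applying $\log v\le v-1$ to each logarithm bounds this cost by

$$\sum_{y\in A}p_i(y)\log\frac{p_i(y)}{q_i(y)}+\log\sum_{y\in A}q_i(y)\le\sum_{y\in Y}\frac{(p_i(y)-q_i(y))^2}{q_i(y)}.$$

Fix $y$, and write $w=w_{i,y}$, $z=Z_{i,y}+1\ge1$ and $\Delta=|w-Z_{i,y}|$. The term for $y$ is

$$\eta\,(w-z)^2\Big(\frac wz+1\Big)^2\le\eta\,(\Delta+1)^2(\Delta+3)^2.$$

If $g=0$ or the tracker has jumped, then $\Delta<1$ and the term is at most $64\eta$. Otherwise $\Delta<|g|+1$ and the term is at most $225\eta g^4$. This second case can occur only if $r<1$, and then $\eta g^4=r\le r|g|$. So the term is always at most $64\eta+225r|g|$.

Adding the two costs and using (2),

$$I(h;O_1,\dots,O_\tau)\le66\,\eta m\tau+228\,\frac V{\sqrt\eta}=294\,(m\tau V^2)^{1/3}.\qquad\square$$

### 3.3 Analysis for Linear Biases

Return to the hard games. For a target $y$, let $u_y(t)=\sum_{x\in h^{-1}(y)}\mathrm{freq}_t(x)$, so that $\sum_yu_y(t)\le1$. In round $t+1$, the opponent plays $y$ with probability

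$$a+\theta u_y(t),\qquad\text{where } a=\frac{(1-\theta)k'}{n}.$$

The probability of any other action depends only on our history. By the *variation* of a sequence we mean the sum of the absolute differences between consecutive terms.

**Lemma 3.4** (Distance Traveled)**.** *For every $h$, every sequence of plays and every $\tau\ge1$, the variations of the sequences*

$$\sqrt a,\ \sqrt{a+\theta u_y(\tau)},\ \dots,\ \sqrt{a+\theta u_y(2\tau-1)}$$

*add up, over the targets $y$, to at most $9|\theta|\sqrt m$.*

*Proof.* We have $u_y(t+1)=(tu_y(t)+\xi_y)/(t+1)$, where $\xi_y\in\{0,1\}$ equals $1$ for at most one target. We also use $1-\sqrt{t/(t+1)}\le1/(2t)$.

*Case $\theta\ge1/2$.* For $u,u'\in[0,1]$,

$$\big|\sqrt{a+\theta u}-\sqrt{a+\theta u'}\big|\le\big|\sqrt u-\sqrt{u'}\big|.\tag{3}$$

The variation of $0,\sqrt{u_y(\tau)},\dots,\sqrt{u_y(2\tau-1)}$ equals its last term plus twice its total decrease. Since $\sum_y\sqrt{u_y(t)}\le\sqrt m$, the last terms add up to at most $\sqrt m$, and the decreases in any one step add up to at most $\sqrt m/(2\tau)$. The total is at most $2\sqrt m\le4\theta\sqrt m$.

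*Case $\theta<1/2$.* By (1), $a\ge k'/(2n)\ge1/(9m)$. Also $a+\theta\ge0$, because $\theta\ge-1/(n-1)$. Hence $a+\theta u\ge a(1-u)$, and rationalizing the difference of square roots gives

$$\big|\sqrt{a+\theta u}-\sqrt{a+\theta u'}\big|\le3|\theta|\sqrt m\,\big|\sqrt{1-u}-\sqrt{1-u'}\big|.\tag{4}$$

The sequence $1,\sqrt{1-u_y(\tau)},\dots,\sqrt{1-u_y(2\tau-1)}$ starts at its maximum, so its variation is at most twice its total decrease. The first decreases add up to at most $\sum_yu_y(\tau)\le1$. In each later step at most one sequence decreases, and by at most $1/(2\tau)$. These variations therefore add up to at most $3$, and (4) gives the claim. □

*Proof of Theorem 3.1.* The first observation is independent of $h$. Divide the remaining rounds into stretches $\tau+1,\dots,2\tau$ for $\tau=1,2,4,\dots$, cutting off the last stretch at $T$.

Condition on the observations before a stretch. Lemma 3.4 holds for every sequence of plays, so it holds however the player adapts. Lemma 3.3 thus applies to the stretch, with $Y$ the set of targets and $V=9|\theta|\sqrt m$. By the chain rule and (1),

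$$I\le\sum_{j:\,2^j\le T}300\,\big(81m^2\theta^22^j\big)^{1/3}=O\big((m^2\theta^2T)^{1/3}\big)=O\big(nL\,(T/T_0)^{1/3}\big).$$

Lemma 3.2 now bounds the success probability averaged over $h$, and hence for some $h$. □

**Remark 3.5** (Peaked Beliefs)**.** Under the gambler's fallacy, no action has belief above $1/(n-1)$. A belief that equals $1/n+\delta$ on one action, with $\delta>0$, and is constant elsewhere therefore has $\chi^2$-divergence

$$\frac{n^2\delta^2}{n-1}\le\frac1{(n-1)^3}$$

from the uniform distribution. For $k=1$, the same holds for the law of the response, so each such observation adds at most $(n-1)^{-3}$ to $I$. By Lemma 3.2, a player who uses only these observations needs $\Omega(n^4\log n)$ of them, even if steering between peaked beliefs is free.

## 4 A FIXED SCHEDULE MATCHES THE BOUND

### 4.1 Algorithm

Set $d=\lceil8L\rceil$ and $B=\lceil2^{24}k^2L^2/\theta^2\rceil$. Let $\sigma_1,\dots,\sigma_d$ be orderings of $A$ as in Lemma 4.2 below. For $U\subseteq A$, write $p_t(U)=\sum_{x\in U}f(x,S_t)$. This is the probability that $O_{t+1}=y$ if $\beta^{-1}(y)=U$.

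**Algorithm 1** (ShuffledBlocks)

1. *Warm up.* Cycle through $1,\dots,n$ for $2nB$ rounds.
2. *Make $d$ passes.* In pass $j$, go through the actions in the order $\sigma_j$, playing each one $B$ times in a row.
3. *Decode.* Let $\mathcal T=\{nB,\dots,(d+2)nB-1\}$. For each $y$, estimate $\beta^{-1}(y)$ by a set $U$ of size at most $k$ that maximizes

$$\prod_{t\in\mathcal T:\,O_{t+1}=y}p_t(U)\prod_{t\in\mathcal T:\,O_{t+1}\ne y}\big(1-p_t(U)\big).$$

If the estimates partition $A$, output the table they define. Otherwise output any table.

**Theorem 4.1** (Upper Bound)**.** *Algorithm 1 plays $(d+2)nB=O(T_0)$ rounds. For every response table $\beta$ of multiplicity at most $k$, it outputs $\beta$ with probability at least $1-1/n$.*

### 4.2 Analysis

We separate two candidate sets of equal size by parity. Suppose that the blocks completed so far in a pass cover an odd number of elements of their symmetric difference. Then the two sets have total play counts that differ by at least $B$.

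For an ordering $\sigma$ and a set $R$, let $\mathrm{odd}(\sigma,R)$ be the number of prefixes of $\sigma$ that contain an odd number of elements of $R$.

**Lemma 4.2** (Good Orderings)**.** *With probability at least $0.98$, independent uniformly random orderings $\sigma_1,\dots,\sigma_d$ satisfy*

$$\sum_{j=1}^d\mathrm{odd}(\sigma_j,R)\ge\frac{dn}{128}\sqrt{\frac sk}$$

*for all $1\le s\le k$ and all $R\subseteq A$ of size $2s$.*

We fix one such list of orderings. The next lemma says how much separation the decoder needs.

**Lemma 4.3** (Decoding)**.** *Fix a sequence of plays and a set of times $\mathcal T$, and define*

$$E(U,U')=\frac n{24k}\sum_{t\in\mathcal T}\big(p_t(U)-p_t(U')\big)^2.$$

*Suppose that the following hold, where $U\ne U'$ range over sets of size at most $k$:*

- *(a) $f(x,S_t)\le3/n$ for all $x\in A$ and $t\in\mathcal T$.*
- *(b) $E(U,U')\ge16kL$ if $|U|\ne|U'|$.*
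- *(c) $E(U,U')\ge16L\sqrt{sk}$ if $|U|=|U'|$ and $|U\triangle U'|=2s$.*

*Then the decoder, run on $\mathcal T$, recovers any given table of multiplicity at most $k$ with probability at least $1-1/n$.*

The warm-up provides (a) and (b), and the passes provide (c). Sections 6.1–6.3 of the Appendix contain the proofs.

### 4.3 Complexity with Recency Bias

Now let $\mathrm{freq}_t$ count only our last $\min\{t,W\}$ plays, where the player knows $W$. For $\theta=1$ and $t\ge W$, this is the belief of [12, Definition 4.7], here held by a randomizing opponent.

**Theorem 4.4** (Recency Bias)**.** *Let $T_W=T_0^{1/3}\min\{W,T_0\}^{2/3}$, and consider permissible games with response tables of multiplicity at most $k$.*

1. *For sufficiently large $n$ and every $W\ge1$, outputting a useful table with probability $2/3$ requires $\Omega(T_W)$ rounds in the worst case.*
2. *If $W\ge8nk^2/\theta^2$, a fixed sequence of $O(T_W)$ plays recovers $\beta$ with probability at least $1-1/n$.*

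The proof is in Section 6.4. For example, if $\theta=k=1$ and $8n\le W\le n\log^3n$, the optimal number of rounds is $\Theta(n^{1/3}W^{2/3}\log n)$.

## 5 DISCUSSION

### 5.1 Extensions to Other Biases

The degree of bias in [12] measures how uneven a belief can be. For learning the whole table, it also matters how far the belief can travel. Lemmas 3.2 and 3.3 do not use linearity, so a lower bound for another bias needs only a counterpart of Lemma 3.4, as the proof of Theorem 4.4 illustrates.

At $\theta=1$, the opponent is an urn that receives one ball per round and is sampled with replacement. Chen and Sakai [6] study the capacity, with and without feedback, of a related urn channel in which drawn balls are removed.

### 5.2 Limitations and Open Questions

1. We count rounds rather than computation. The decoder examines up to $(en/k)^k$ sets per response, which is polynomial for constant $k$. We do not know whether $O(T_0)$ rounds suffice with polynomial-time decoding for all $k$.
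2. For $W<8nk^2/\theta^2$, we prove only the lower bound.
3. The constants are large and have not been optimized. Adaptivity saves at most a constant factor with full memory, and we do not know whether it changes the leading constant.

## 6 APPENDIX

### 6.1 Proof of Lemma 4.2

*Proof.* Fix $R$ of size $2s$, and let $P_1<\dots<P_{2s}$ be its positions in a random ordering $\sigma$. The gaps

$$P_1,\ P_2-P_1,\ \dots,\ P_{2s}-P_{2s-1},\ n+1-P_{2s}$$

form a uniformly random composition of $n+1$ into $2s+1$ positive parts, so they are exchangeable. The quantity $\mathrm{odd}(\sigma,R)=\sum_{i=1}^s(P_{2i}-P_{2i-1})$ is a sum of $s$ gaps and thus has the same law as $P_s$.

Put $\varepsilon=\sqrt{s/k}/64$. If $P_s\le\varepsilon n$, then some $s$ elements of $R$ all lie in the first $\lfloor\varepsilon n\rfloor$ positions. Hence

$$\mathbb P\big(\mathrm{odd}(\sigma,R)\le\varepsilon n\big)\le\binom{2s}s\varepsilon^s\le(4\varepsilon)^s.$$

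The claimed inequality can fail for $R$ only if this event occurs for at least $d/2$ of the orderings. Since $d\ge8$, that has probability at most

$$2^d(4\varepsilon)^{sd/2}\le(16\varepsilon)^{sd/2}\le\big(2^{-d}(s/k)^2\big)^s.$$

There are at most $(en/(2s))^{2s}$ choices of $R$. As $d\ge8L$, the total failure probability is at most

$$\sum_{s\ge1}\Big(\frac{2^{-d}e^{2L}}4\Big)^s\le\sum_{s\ge1}100^{-s}<0.02.\qquad\square$$

### 6.2 Proof of Lemma 4.3

*Proof.* Fix $y$ and let $U=\beta^{-1}(y)$. Because our plays are fixed, the events $\{O_{t+1}=y\}$ are independent, with probabilities $p_t(U)$. For probabilities $p,q\le3k/n$,

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\tfrac12(\sqrt p-\sqrt q)^2\le\exp\Big(-\frac{n(p-q)^2}{24k}\Big).$$

Apply Markov's inequality to the square root of the likelihood ratio. By (a), a rival set $U'$ has likelihood at least that of $U$ with probability at most $e^{-E(U,U')}$.

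Since $\log v\le\sqrt v$, for $1\le s\le k$ we have

$$s\log(en/s)=sL+s\log(k/s)\le2L\sqrt{sk}.\tag{5}$$

So at most $\binom ns^2\le e^{4L\sqrt{sk}}$ rivals have $|U'|=|U|$ and $|U\triangle U'|=2s$. There are at most $(en/k)^k=e^{kL}$ rivals in all. By (b) and (c), the estimate for $y$ is wrong with probability at most

$$e^{-15kL}+\sum_{s=1}^ke^{-12L\sqrt{sk}}\le(k+1)e^{-12L\sqrt k}\le(k+1)(en)^{-6}.$$

The last step is (5) with $s=1$. A union bound over $y$ completes the proof. □

### 6.3 Proof of Theorem 4.1

*Proof.* We verify the conditions of Lemma 4.3.

(a) The play counts of two actions never differ by more than $B$. For $t\ge nB$, every frequency is therefore at most $1/n+B/t\le2/n$. This gives $f(x,S_t)\le2/n$ if $\theta>0$. If $\theta<0$, then $f(x,S_t)\le1/(n-1)\le2/n$.

(b) For $nB\le t<2nB$, the counts differ by at most one, so $|f(x,S_t)-1/n|\le1/(nB)$. If $|U|\ne|U'|$, then

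$$|p_t(U)-p_t(U')|\ge\frac1n-\frac{2k}{nB}\ge\frac1{2n}.$$

These $nB$ times give $E(U,U')\ge B/(96k)\ge16kL$.

(c) Let $|U|=|U'|$, and let $R=U\triangle U'$ have size $2s$. Let $D(t)$ be the number of plays in $U$ minus the number of plays in $U'$ up to time $t$. Then

$$p_t(U)-p_t(U')=\frac{\theta D(t)}t.$$

At the start of each pass, $D(t)=0$. When the completed blocks of the pass form a prefix with an odd number of elements of $R$, the value $D(t)$ is an odd multiple of $B$. Such a prefix is never the whole pass, because $|R|$ is even.

Since $D$ changes by at most one per round, $|D(t)|\ge B/2$ at that time and at the next $\lceil B/2\rceil-1$ times. Different prefixes give disjoint sets of times, all in $\mathcal T$. Using Lemma 4.2, together with $t\le2dnB$ and $d\le9L$, we obtain

$$E(U,U')\ge\frac n{24k}\cdot\frac{dn}{128}\sqrt{\frac sk}\cdot\frac B2\cdot\Big(\frac{\theta}{4dn}\Big)^2=\frac{\theta^2B}{98304\,kd}\sqrt{\frac sk}\ge16L\sqrt{sk}.\qquad\square$$

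### 6.4 Proof of Theorem 4.4

*Proof of part 1.* Use the games of Section 3.1. At times $t<W$ the opponent has forgotten nothing, so these times supply information $O((m^2\theta^2T)^{1/3})$ as before.

Next consider a stretch $jW\le t<(j+1)W$ with $j\ge1$. The frequency of any set of actions splits as $o(t)+\nu(t)$, where $o$ comes from rounds up to $jW$ and $\nu$ comes from later rounds. Over the stretch, $o$ is nonincreasing, while $\nu$ is nondecreasing and starts at zero. Let $o^*,\nu^*\le1$ be their maxima. Then $\sqrt{o+\nu}$ starts at $\sqrt{o^*}$ and has variation at most $\sqrt{o^*}+\sqrt{\nu^*}$.

For the disjoint sets $h^{-1}(y)$, we have $\sum_yo_y^*\le1$ and $\sum_y\nu_y^*\le1$. We now bound the quantity $V$ in Lemma 3.3.

- If $\theta\ge1/2$, then (3) bounds it by $\sum_y\big(2\sqrt{o_y^*}+\sqrt{\nu_y^*}\big)\le3\sqrt m\le6\theta\sqrt m$.
- If $\theta<1/2$, consider the sequences $\sqrt{1-u_y(t)}$, each preceded by the term $1$. At most three targets have $o_y^*+\nu_y^*>1/2$. Each of these has variation at most $3$, by the splitting above applied to the complement of $h^{-1}(y)$. For the other targets $u_y\le1/2$, where $\sqrt{1-u}$ is $1$-Lipschitz. Their variations add up to at most $\sum_y(2o_y^*+\nu_y^*)\le3$. By (4), we may take $V=36|\theta|\sqrt m$.

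There are at most $T/W$ such stretches, and by Lemma 3.3 each supplies information $O((m^2\theta^2W)^{1/3})$. Lemma 3.2 gives

$$\mathbb P(\hat\beta\text{ is useful})=O\left(\Big(\frac T{T_0}\Big)^{1/3}+\frac T{T_0^{1/3}W^{2/3}}+\frac1n\right).$$

For large $n$, success probability $2/3$ therefore forces $T=\Omega(T_W)$. □

*Proof of part 2.* If $W$ is at least the length of Algorithm 1, run that algorithm unchanged. Otherwise $W=O(T_0)$. Keep the same $d$ orderings, and set

$$b=\Big\lfloor\Big(\frac{\theta^2W}{8nk^2}\Big)^{1/3}\Big\rfloor\ge1,\qquad B=\Big\lfloor\frac W{nb}\Big\rfloor.$$

Then $W/(nb)\ge8k^2$. It follows that $B\ge8k$ and $B\ge W/(2nb)$, and hence

$$\frac{\theta^2B^3}{W^2}\ge\frac{k^2}{n^2}.\tag{6}$$

A *session* consists of $2W$ rounds of cycling through $A$, followed by at most $b$ passes with block length $B$. Use $\lceil d/b\rceil$ sessions to cover the $d$ orderings, and repeat the whole schedule $\Lambda=2^{18}$ times.

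Let $\mathcal T$ consist of the times $t$ for which rounds $t-W+1,\dots,t+1$ lie in one session. Since $nbB\le W$, the window at such a time holds a contiguous piece of the cycling phase and everything played since that phase. We verify the conditions of Lemma 4.3.

(a) Counts within the window differ by at most $B+1$, so each is at most $W/n+B+1\le3W/n$. Thus $f(x,S_t)\le3/n$.

(b) Each session has $W$ times in $\mathcal T$ at which the window lies within the cycling phase. At these times, sets of different sizes satisfy $|p_t(U)-p_t(U')|\ge1/n-2k/W\ge1/(2n)$. Therefore

$$E(U,U')\ge\frac{\Lambda d}b\cdot\frac W{96nk}\ge\frac{\Lambda dk}{12}\ge16kL.$$

(c) Define $D(t)$ as in Section 6.3, counting only plays within the window. Then $p_t(U)-p_t(U')=\theta D(t)/W$. The cycling phase contributes at most $s\le B/8$ to $|D(t)|$. Each odd prefix thus gives at least $B/2$ times with $|D(t)|\ge B/4$. By Lemma 4.2 and (6),

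$$E(U,U')\ge\Lambda\cdot\frac n{24k}\cdot\frac{dn}{128}\sqrt{\frac sk}\cdot\frac B2\cdot\Big(\frac{\theta B}{4W}\Big)^2\ge\frac{\Lambda d\sqrt{sk}}{98304}\ge16L\sqrt{sk}.$$

Finally, $b\ge\frac L4(W/T_0)^{1/3}$. The number of rounds is therefore at most

$$3\Lambda W\lceil d/b\rceil=O\big(W+T_0^{1/3}W^{2/3}\big),$$

which is $O(T_W)$ because $W=O(T_0)$. □
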